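# Long-Time Minimum Effort for Turning an Axially Symmetric 3D Pendulum about its Uncontrolled Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least effort needed to turn an axially symmetric 3D pendulum about its vertical symmetry axis, using only the two transverse torques, is studied for the continuous time model as the maneuver time $T$ tends to infinity. The effort is half the squared $L^2$ norm of the torque. The angle is fixed, nonzero, and measured relative to the uncontrolled spin. In the hanging position, and in the inverted position above the critical spin, the effort is asymptotic to an explicit multiple of $T^{-2}$. At the critical spin it is asymptotic to an explicit multiple of $T^{-3}$. Below the critical spin, the effort in the inverted position is determined, up to constant factors, by a Diophantine approximation problem. It equals $T^{-5+o(1)}$ for almost every spin and angle. For a dense set of resonant spins, including zero, it is asymptotic to $9\delta^2T^{-3}\log T$ in normalized units, provided that the distance $\delta$ from the angle to an explicit finite set is positive. In particular, without spin and for long times, an inverted pendulum is cheaper to turn than a hanging one.

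## 1 Introduction

The rotation of an axially symmetric 3D pendulum about its axis of symmetry is studied as an optimal control problem. The control torque is perpendicular to that axis, so the axial angular momentum $\sigma$, called the spin, is conserved. The axis is vertical and at rest at both ends of the maneuver. In between, it must be moved so that the body gains a prescribed angle $\theta\in(0,2\pi)$, modulo $2\pi$, over its uncontrolled motion.

This maneuver is computed by Lee, Leok and McClamroch in [1] for a hanging pendulum with zero spin, an angle of 180 degrees, and a maneuver time of one second. Related maneuvers of asymmetric bodies are computed in [2]. These computations give extremals for one maneuver time, and no lower bounds. They suggest two questions. How fast does the least effort decrease when more time is allowed? Is the turn cheaper in the hanging position or in the inverted position?

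The angle gained by the body is the solid angle enclosed by its axis [3, 4]. Shortest loops with a prescribed holonomy are studied in [5], where the cost is kinematic. Minimum effort transfers with small controls are treated by averaging in [6], and convergence of averaged control systems on compact families of periodic orbits is proved in [7]. Those results do not cover the present problem, whose efficient trajectories approach either an equilibrium or a level set on which the period is infinite.

Control near the separatrix of a planar pendulum is analyzed one swing at a time in [8], for a minimum time problem. We use similar bookkeeping. The homoclinic orbit of a slow top and its solid angle are known from the theory of twisted rods [9, 10], and the logarithmic growth of the period near a focus-focus singularity is described in [11]. The facts of this kind that we need are derived below. We know of no earlier determination of the long-time effort for this maneuver.

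This paper finds the long-time behavior of the least effort $V(T,\theta)$ for every spin and both vertical positions. The units are chosen so that the critical spin of the upright top is 2.

- In the hanging position, and in the inverted position with $\sigma>2$, $T^2V$ has an explicit positive limit. In the inverted position with $\sigma=2$, $T^3V\to27\theta^2$ (Theorem 1).
- In the inverted position with $0\le\sigma<2$, the pendulum can fall and rise again almost for free, gaining the angle $\Theta=4\arccos(\sigma/2)$ each time. The effort is determined up to constant factors by how well the multiples of $\Theta$ approximate $\theta$ (Theorem 2). It is $T^{-5+o(1)}$ for almost every $(\sigma,\theta)$ in this range (Corollary 4).
- If in addition $\Theta/2\pi$ is rational, and $\theta$ has distance $\delta>0$ from the multiples of $\Theta$ modulo $2\pi$, then $V\sim9\delta^2T^{-3}\log T$. Asymptotically optimal maneuvers fall on the order of $T/\log T$ times (Theorem 3).

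The lower bounds are global: they apply to all square integrable controls.

Section 2 gives the equations of motion. The stable and critical cases are solved in Section 3, and the unstable case in Section 4. Section 5 specializes the results to a half turn. Two technical lemmas are proved in the Appendix.

## 2 Equations of Motion for an Axially Symmetric 3D Pendulum

We reduce the attitude dynamics to the motion of the symmetry axis, and we collect the identities used later.

### 2.1 Pendulum model

The model of [1] is
$$\dot\Pi+\Omega\times\Pi=mg\rho\times R^Te_3+Bu,\qquad \dot R=RS(\Omega).\tag{1}$$
Here $R\in\mathrm{SO}(3)$, $\Pi=J\Omega$, $J=\mathrm{diag}[J_1,J_1,J_3]$, $\rho=le_3$ with $l>0$, and $Bu=(u_1,u_2,0)$. The matrix $S(x)$ represents the cross product with $x$, and gravity points along $e_3$.

We choose units with $J_1=mgl=1$. In physical units, the effort $V(T,\theta)$ defined below becomes $J_1^2\omega_0^3V(\omega_0T,\theta)$, where $\omega_0^2=mgl/J_1$.

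The spin $\sigma=\Pi_3$ is constant for every control. Let $\kappa=-1$ for the hanging position and $\kappa=1$ for the inverted position, so that the axis initially points along $n=-\kappa e_3$. Define
$$\gamma=Re_3,\qquad w=\gamma\times\dot\gamma,\qquad \tau=RBu.$$
Then $R\Pi=w+\sigma\gamma$, and (1) gives
$$\dot w+\sigma\dot\gamma+\kappa\,\gamma\times n=\tau,\qquad \dot\gamma=w\times\gamma .\tag{2}$$
The torque $\tau$ is an arbitrary vector perpendicular to $\gamma$, and $|\tau|=|u|$. Hence every $H^2$ curve on the sphere is the axis motion for some $L^2$ control.

If $\alpha,\phi$ are the polar angle and the azimuth of $\gamma$ about $n$, then
$$|\tau|^2=\big[\ddot\alpha-\sin\alpha\,(\dot\phi^2\cos\alpha-\sigma\dot\phi+\kappa)\big]^2+\big[\ddot\phi\sin\alpha+(2\dot\phi\cos\alpha-\sigma)\dot\alpha\big]^2.\tag{3}$$

### 2.2 Geometric phase

Let $R(0)=R_0$ with $R_0e_3=n$. We remove the uncontrolled spin by setting
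$$G=R\exp\!\big(-\sigma tS(e_3)/J_3\big)R_0^T .$$
Then $\dot G=S(w)G$, $G(0)=I$ and $Gn=\gamma$.

When $\gamma\ne-n$, write $G=G_\gamma\exp(\psi S(n))$, where $G_\gamma$ is the shortest rotation from $n$ to $\gamma$. The *phase* $\psi\in\mathbb R/2\pi\mathbb Z$ is a smooth function of $G$ on this set. Define
$$y=1-n\cdot\gamma,\qquad \nu=n-(n\cdot\gamma)\gamma,\qquad\text{so that}\quad|\nu|^2=y(2-y).$$
The Euler angles of $G$ are $(\phi,\alpha,\psi-\phi)$, and its angular velocity has no component along $\gamma$. This gives the classical area rule
$$\dot\psi=y\dot\phi=\frac{\nu\cdot w}{2-y}.\tag{4}$$

### 2.3 Energy and momentum

The energy and the vertical angular momentum, measured from their initial values, are
$$E=\tfrac12|w|^2-\kappa y,\qquad L=\nu\cdot w-\sigma y .$$
Differentiation using (2) gives, for any control,
$$\dot E=w\cdot\tau,\qquad \dot L=\nu\cdot\tau,\tag{5}$$
$$\dot y=-\nu\cdot(w\times\gamma),\qquad \dot y^2=|w|^2|\nu|^2-(\nu\cdot w)^2,\tag{6}$$
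$$\ddot y=(1-y)|w|^2-\sigma\,\nu\cdot w+\kappa|\nu|^2-\nu\cdot(\tau\times\gamma).\tag{7}$$

## 3 Optimal Rotation in the Stable and Critical Cases

We formulate the problem, construct slowly modulated conical motions, and show that they are asymptotically optimal when the vertical position has no exponential instability.

### 3.1 Problem formulation

The problem is
$$\begin{gathered}
\text{given: } R_0 \text{ with } R_0e_3=n,\quad \Pi(0)=\sigma e_3,\quad \theta\in(0,2\pi),\quad T,\\
V(T,\theta)=\inf_{u\in L^2}\mathcal J,\qquad \mathcal J=\tfrac12\int_0^T|u|^2dt=\tfrac12\|\tau\|^2,\\
\text{such that } R(T)=R_0\exp\big((\sigma T/J_3+\theta)S(e_3)\big),\quad \Pi(T)=\sigma e_3,\quad\text{subject to (1).}
\end{gathered}$$

A *maneuver* is an $H^2$ curve $\gamma$ with $\gamma=n$ and $\dot\gamma=0$ at both ends. The terminal condition says that its final phase is $\theta$ modulo $2\pi$. A maneuver can be prolonged at no cost by waiting at $n$.

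A reflection in a vertical plane changes the signs of both $\sigma$ and $\theta$, so we assume $\sigma\ge0$. All limits are taken as $T\to\infty$ with $\sigma$ and $\theta$ fixed.

In this section we assume $D=\sigma^2-4\kappa\ge0$. The frequencies of small conical motions are
$$\omega_\pm=\tfrac12\big(\sigma\pm\sqrt D\big).$$

### 3.2 Upper bound

Choose a nonnegative $a\in C_c^\infty(0,1)$ and an amplitude $A\in[0,2]$. Set
$$\alpha=AT^{-1/2}a(t/T),\qquad \dot\phi=\omega(\alpha)=\frac{\sigma\pm\sqrt{\sigma^2-4\kappa\cos\alpha}}{2\cos\alpha}.$$
If $D=0$, the square root is $2\sqrt2\sin(\alpha/2)$. Thus $\omega$ is smooth near zero in all cases.

We use the plus sign with the target $\theta'=\theta$. If $\kappa=-1$, then $\omega_-<0$, and we may also use the minus sign with the target $\theta'=\theta-2\pi$. Normalize $a$ by $\int a^2=2\theta'/\omega(0)$. By (4), $\int\dot\psi\,dt\to A^2\theta'$ uniformly in $A$. The intermediate value theorem gives an amplitude $A=1+o(1)$ for which this integral is exactly $\theta'$.

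The first bracket in (3) reduces to $\ddot\alpha$, and it contributes $O(T^{-4})$ to $\mathcal J$. The second bracket is $(\pm\sqrt D+O(\alpha))\dot\alpha$ if $D>0$, and $(3/\sqrt2+O(\alpha))\alpha\dot\alpha$ if $D=0$. Therefore
$$T^2\mathcal J\to\frac D2\int_0^1a'^2\quad(D>0),\qquad T^3\mathcal J\to\frac94\int_0^1\big((a^2/2)'\big)^2\quad(D=0).$$

In the first case, let $a$ approach a multiple of $\sin\pi s$ in $H^1_0$. In the second, let $a^2/2$ approach $6\theta s(1-s)$ in $H^1_0$, by cutting it off near the ends. We obtain
$$\limsup T^2V\le\frac{\pi^2D\theta'}{\omega(0)}\quad(D>0),\qquad \limsup T^3V\le27\theta^2\quad(D=0).\tag{8}$$

### 3.3 Lower bound

Define $p=w-\frac\sigma2\nu$ and $H=E-\frac\sigma2L$. Equations (5)–(7) give
$$H=\tfrac12|p|^2+\tfrac D4y+\tfrac{\sigma^2}8y^2,\qquad \dot H=p\cdot\tau,\qquad |\dot y|\le|\nu||p|,\tag{9}$$
$$\ddot y=|p|^2-\tfrac D4|\nu|^2-y|w|^2-\nu\cdot(\tau\times\gamma).\tag{10}$$

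Put $M=T^{-1}$ if $D>0$, and $M=T^{-2}$ if $D=0$. Consider any sequence of maneuvers with final phase $\theta$ along which $T\to\infty$ and $T\|\tau\|^2/M\to\Lambda<\infty$. It suffices to bound $\Lambda/2$ from below.

**Compactness.** By (9), $|\frac d{dt}\sqrt H|\le|\tau|/\sqrt2$. Hence the functions $a_T(s)=\sqrt{H(Ts)/M}$ are bounded in $H^1_0(0,1)$, and $H=O(M)$. After passing to a subsequence, $a_T$ converges uniformly to some $a\in H^1_0$. We may also assume that the measures $T^2M^{-1}|\tau(Ts)|^2ds$ converge weakly to a measure $\mu$ on $[0,1]$ of mass $\Lambda$.

**Time averages.** We have $|p|=O(M^{1/2})$. Also $|\nu|=O(M^{1/2})$ if $D>0$, and $|\nu|=O(M^{1/4})$ if $D=0$. In both cases
$$\max|\dot y|+\int_0^T|\nu||\tau|\,dt=o(TM).$$
The sum $\frac D4|\nu|^2+y|w|^2$ equals $\frac D2y+O(M^2)$ if $D>0$, and $2y^2+O(M^{5/4})$ if $D=0$. Integrate (10) over any subinterval $I\subset[0,T]$ and use (9). Up to errors $o(TM)$, this gives
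$$\int_I|p|^2=\frac D2\int_Iy=\int_IH\quad(D>0),\qquad \int_I|p|^2=2\int_Iy^2=\frac43\int_IH\quad(D=0).\tag{11}$$

Let $c_*=1$ if $D>0$, and $c_*=4/3$ if $D=0$. Apply the Cauchy–Schwarz inequality to $\dot H=p\cdot\tau$ and pass to the limit:
$$|a^2(s_2)-a^2(s_1)|^2\le c_*\,\mu([s_1,s_2])\int_{s_1}^{s_2}a^2 .$$
By Lebesgue differentiation, $4a^2a'^2\le c_*a^2\mu'$ almost everywhere, where $\mu'$ is the density of the absolutely continuous part of $\mu$. Since $a'=0$ almost everywhere on $\{a=0\}$,
$$\Lambda\ge\frac4{c_*}\int_0^1a'^2.\tag{12}$$

**The phase constraint.** By (4), the real number
$$\Psi=\int_0^T\Big(\frac{\nu\cdot p}{2-y}+\frac\sigma2y\Big)dt$$
belongs to $\theta+2\pi\mathbb Z$. Thus either $\Psi\ge\theta$ or $\Psi\le\theta-2\pi$.

Suppose $D>0$. Then (9) gives $|\nu\cdot p|\le\sqrt{2y}\,|p|\le2H/\sqrt D$. With (11), this yields
$$\frac{2\omega_-}D\int_0^1a^2-o(1)\le\Psi\le\frac{2\omega_+}D\int_0^1a^2+o(1).$$
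By (12) and Wirtinger's inequality, $\Lambda\ge4\pi^2\int a^2$. If $\Psi\ge\theta$ along a subsequence, then $\Lambda/2\ge\pi^2D\theta/\omega_+$. Otherwise $\omega_-$ must be negative, so $\kappa=-1$, and $\Lambda/2\ge\pi^2D(2\pi-\theta)/|\omega_-|$.

Suppose $D=0$. Then $\int|\nu\cdot p|\,dt=O(T^{-1/2})$, so $\Psi=\int y\,dt+o(1)$. Since $y\ge0$, we have $\Psi\ge\theta$ for large $T$. For any partition of $[0,1]$ into intervals $I$, the Cauchy–Schwarz inequality and (11) give
$$\theta\le\sum_I\Big(\tfrac23|I|\int_Ia^2\Big)^{1/2}.$$
Refining the partition gives $\theta\le\sqrt{2/3}\int a$. Since $\int a=\int(\frac12-s)a'$, we have $\int a'^2\ge12(\int a)^2\ge18\theta^2$. Now (12) gives $\Lambda/2\ge27\theta^2$.

These bounds match (8), which proves the following result.

**Theorem 1.** *Fix $\sigma\ge0$ and $\theta\in(0,2\pi)$. Let $D=\sigma^2-4\kappa$ and $\omega_\pm=(\sigma\pm\sqrt D)/2$.*

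1. *In the hanging position,* $\displaystyle T^2V\to\pi^2D\min\Big\{\frac\theta{\omega_+},\frac{2\pi-\theta}{|\omega_-|}\Big\}$.
2. *In the inverted position with $\sigma>2$,* $T^2V\to\pi^2D\theta/\omega_+$.
3. *In the inverted position with $\sigma=2$,* $T^3V\to27\theta^2$.

## 4 Optimal Rotation in the Unstable Case

We now take $\kappa=1$ and $0\le\sigma<2$. We show that cheap maneuvers follow chains of homoclinic orbits, and we optimize over the length of the chain. Write
$$\sigma=2\cos\chi,\quad \chi\in(0,\pi/2],\qquad \lambda=\sin\chi,\qquad b=2\lambda^2,\qquad \Theta=4\chi .$$
Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\sigma$.

### 4.1 Homoclinic orbits

Define $Z=L-\frac\sigma2E$ and $\xi=\nu-\frac\sigma2w$. From (5), (6) and the definitions,
$$\dot Z=\xi\cdot\tau,\qquad |\xi|^2=y(b-y)-\sigma Z,\tag{13}$$
$$\dot y^2=P_0(y)+(4E-2\sigma L)y-2Ey^2-L^2,\qquad P_0(y)=2y^2(b-y).\tag{14}$$

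The uncontrolled motions with $E=L=0$ and $y>0$ are homoclinic to the inverted position. Up to a shift of time, they satisfy $y=b\,\mathrm{sech}^2\lambda t$. Along each of them,
$$\int_{\mathbb R}|\xi|^2dt=\tfrac83\lambda^3 .\tag{15}$$
If $\sigma>0$, the substitution $s=\tanh\lambda t$ in (4) shows that the phase gained is
$$\int_{\mathbb R}\frac{\sigma y}{2-y}\,dt=\int_{-1}^1\frac{2\sin\chi\cos\chi\,ds}{\cos^2\chi+s^2\sin^2\chi}=\Theta .\tag{16}$$
If $\sigma=0$, the body makes one full turn about a horizontal axis. The phase gained is again $\Theta=2\pi$, modulo $2\pi$.

Put $y_0=b/4$. For $y\le y_0$ we have $1-y\ge\sigma^2/4+\lambda^2/2$, so the quadratic form in $(w,\nu)$ in (7) is uniformly positive definite. Hence
$$\ddot y\ge c\,(|w|^2+y)-C|\tau|^2\qquad\text{when } y\le y_0.\tag{17}$$
If a maneuver stays in $\{y\le y_0\}$, integration of (17) and (4) gives $\mathrm{dist}(\theta,2\pi\mathbb Z)\le C\mathcal J$. Thus the effort can tend to zero only if the pendulum is allowed to fall.

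### 4.2 Maneuvers near the homoclinic orbits

A *loop* of a maneuver is a connected component of $\{t:y(t)>y_0\}$. A maneuver is *$r$-small* if $\|\tau\|\le r$ and $|E|,|L|\le r$ at all times. The following two lemmas are proved in the Appendix.

**Lemma A.** *There are $K,r_0>0$ such that every $r$-small maneuver with $0<r\le r_0$ has a finite number $k$ of loops, and the following statements hold.*

*(a) The set $\{y>Kr\}$ consists of $k$ intervals, called excursions. Each has length $\lambda^{-1}\log(1/r)+O(1)$, and on each of them*
$$\int|\xi|^2dt=\tfrac83\lambda^3+O(r\log(1/r)),\qquad \int(|w|^2+y)\,dt=O(1).$$

*(b) On each of the $k+1$ remaining intervals, called pauses, the integrals of $|w|^2+y$, $|\xi|^2$ and $|Z|$ are $O(r)$. If $k\ge1$, the first and last pauses each have length at least $(2\lambda)^{-1}\log(1/r)-C$.*

*(c) Modulo $2\pi$, the final phase is*
$$k\Theta+\frac1b\int_0^TZ\,dt+O((k+1)r).$$

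For the second lemma, fix a nonnegative $\beta\in C_c^\infty(0,b)$ with $\int\beta=\frac12$, and put
$$c_\beta=2\int_0^b\beta(y)^2\sqrt{\frac2{b-y}}\,dy .$$
Since $\int_0^b\sqrt{(b-y)/2}\,dy=\frac43\lambda^3$, the Cauchy–Schwarz inequality and approximation of its equality case give
$$\inf_\beta c_\beta=\frac3{8\lambda^3}.\tag{18}$$

**Lemma B.** *For every integer $k\ge1$ and every $v=(v_1,v_2)\in\mathbb R^2$ with $\varepsilon=|v|>0$ sufficiently small, there is a maneuver with*
$$\text{duration}\le\frac{k+1}\lambda\Big(\log\frac1\varepsilon+C\Big),\qquad \|\tau\|^2\le\frac{C\varepsilon^2}k .\tag{19}$$
*Its final phase depends continuously on $v$, and modulo $2\pi$ it equals*
$$k\Theta+\frac{k^2-1}{6k}\,\frac{v_2}{b\lambda}\log\frac1\varepsilon+O(k\varepsilon).\tag{20}$$
*If $k=1$, the error in (20) is $O(\varepsilon^2)$. If $v_1=0$, then*
$$\|\tau\|^2\le\big(c_\beta+C\varepsilon+C/k\big)\frac{\varepsilon^2}{3k}.\tag{21}$$
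*The constants and the smallness threshold depend only on $\sigma$ and $\beta$.*

### 4.3 A two-sided estimate

After $k$ homoclinic loops, the angle that remains to be corrected is
$$\delta_k=\mathrm{dist}(\theta-k\Theta,\,2\pi\mathbb Z).$$
Define
$$\eta_k=\frac{\delta_k}{k\log(4\pi k/\delta_k)},\qquad W(T,\theta)=\min_{1\le k\le T}\frac1k\Big(\eta_k^2+e^{-2\lambda T/(k+1)}\Big),\tag{22}$$
with $\eta_k=0$ if $\delta_k=0$. The first term is the cost of correcting the angle. The second is the cost of completing $k$ loops within time $T$.

The choice $k+1=\lfloor\lambda T/(2\log T)\rfloor$ shows that, for large $T$,
$$W\le CT^{-3}\log T.\tag{23}$$

We use three elementary properties of $f(x)=x\log(1/x)$. It is increasing near zero. For fixed $A>0$, $f(Ax)\sim Af(x)$ as $x\to0$. Finally, $\eta_k$ is an increasing function of $\delta_k/k$, and $f(\eta_k)\sim\delta_k/k$ as either quantity tends to zero.

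**Upper bound.** Fix one function $\beta$. Let $k$ attain the minimum in (22), and put $\varepsilon_0=\sqrt{kW}$. Then
$$\varepsilon_0\ge\eta_k,\qquad \varepsilon_0\ge e^{-\lambda T/(k+1)}.$$
By (23), $\varepsilon_0\le C\sqrt{\log T}/T$, and hence $k\le CT/\log T$. Using (23) again, $k\varepsilon_0\le C/\log T$.

Take $\varepsilon=A\varepsilon_0$, where $A$ is a large constant depending only on $\sigma$. By (19), the maneuvers of Lemma B with $|v|=\varepsilon$ have duration at most $T-1$ and effort at most $CA^2W$. It remains to attain the phase $\theta$.

Suppose $k\ge2$. Move $v$ along a half circle from $(0,-\varepsilon)$ to $(0,\varepsilon)$. The error in (20) is $o(1)$, so it is a continuous real valued function of $v$. The sum of the last two terms in (20) therefore takes every value in $[-ckf(\varepsilon),ckf(\varepsilon)]$. For large $T$,
$$kf(\varepsilon)\ge\tfrac A2kf(\varepsilon_0)\ge\tfrac A4\delta_k .$$
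If $A\ge4/c$, some $v$ gives the phase $\theta$.

Suppose $k=1$. Since $\eta_1\le\varepsilon_0$ and $\eta_1$ does not depend on $T$, this case occurs for large $T$ only if $\delta_1=0$. The phase error is then $O(\varepsilon^2)$. We remove it in one unit of time by the motion $\alpha=s\,a(t)$, $\dot\phi=\pm1$, where $a$ is a fixed bump function. This motion has phase comparable to $\pm s^2$ and effort $O(s^2)$, so the correction costs $O(\varepsilon^2)$.

In both cases, $V\le CW$.

**Lower bound.** By the upper bound, it suffices to consider maneuvers with final phase $\theta$ and $\mathcal J\le T^{-2}$. They satisfy $\int|\tau|\,dt\le\sqrt{2/T}$. Since $|w|^2\le2(E+2)$ and $|\nu|\le1$, (5) shows that they are $CT^{-1/2}$-small.

Apply Lemma A. If there were no loops, parts (b) and (c) would give $\mathrm{dist}(\theta,2\pi\mathbb Z)=O(T^{-1/2})$. Hence, for large $T$,
$$1\le k\le\frac{CT}{\log T},\qquad \int_0^T(|w|^2+y)\,dt\le Ck.\tag{24}$$
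By (5) and the Cauchy–Schwarz inequality, the maneuver is in fact $r$-small with
$$r=C\sqrt k\,\|\tau\|=o(1).\tag{25}$$

Apply Lemma A again with this $r$. The number of loops does not depend on $r$. Adding the lengths of the excursions and the two end pauses gives
$$T\ge\frac{k+1}\lambda\Big(\log\frac1r-C\Big),\qquad\text{so}\qquad r\ge c\,e^{-\lambda T/(k+1)}.$$
Also $\int|Z|\,dt\le Ckf(r)$. Part (c) then gives $\delta_k/k\le Cf(r)$, and hence $r\ge c\,\eta_k$. By (25), $\mathcal J\ge cr^2/k\ge cW$. This proves the main estimate.

**Theorem 2.** *Consider the inverted position with $0\le\sigma<2$. There is $C=C(\sigma)$ such that, for every $\theta\in(0,2\pi)$ and all $T\ge T_0(\sigma,\theta)$,*
$$C^{-1}W(T,\theta)\le V(T,\theta)\le C\,W(T,\theta),$$
*where $W$ is defined by (22).*

### 4.4 Resonant spins

Call the spin *resonant* if $\Theta/2\pi$ is rational. The resonant spins are dense in $[0,2)$. Let $d$ be the reduced denominator of $\Theta/2\pi$, and assume that
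$$\delta=\min_k\delta_k=\mathrm{dist}\big(\theta,\tfrac{2\pi}d\mathbb Z\big)>0 .$$
In this case the leading constant can be found.

**Upper bound.** Fix $\zeta\in(0,1)$. The sequence $\delta_k$ has period $d$, so we can choose $k\sim\zeta\lambda T/\log T$ with $\theta\equiv k\Theta\pm\delta$. With the same sign, take
$$v=\Big(0,\ \pm A\,\frac{6b\lambda\delta}{k\log T}\Big),\qquad A\in[\tfrac12,2].$$
Then $\varepsilon$ is of order $1/T$ and $k\varepsilon\to0$. By (19), the duration is less than $T$ for large $T$. By (20), the phase is $k\Theta\pm A\delta+o(1)$, uniformly in $A$. Some $A=1+o(1)$ therefore gives the phase $\theta$, and (21) gives
$$\mathcal J\le(1+o(1))\,\frac{24\lambda^3c_\beta}{\zeta^3}\,\frac{\delta^2\log T}{T^3}.$$
Letting $\zeta\to1$ and using (18), we obtain $\limsup T^3V/\log T\le9\delta^2$.

**Lower bound.** Consider maneuvers with final phase $\theta$ and $\mathcal J=O(T^{-3}\log T)$. By (24) and (25), they are $r$-small with $r$ a constant multiple of $1/T$. For this $r$ we have $kr\to0$.

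Let $t'(t)$ be the time spent in excursions before time $t$. Its final value is
$$T'=k\big(\lambda^{-1}\log T+O(1)\big)\le T .$$
Use Lemma A(b),(c), and integrate by parts with $Z(0)=Z(T)=0$:
$$b\delta-o(1)\le\Big|\int_0^TZ\,dt'\Big|=\Big|\int_0^T\big(t'-\tfrac12T'\big)\,\xi\cdot\tau\,dt\Big|.\tag{26}$$

On each excursion, the mean of $|\xi|^2$ is $(1+o(1))\,8\lambda^4/(3\log T)$, and the weight $(t'-\frac12T')^2$ varies by $O(T\log T)$. The total integral of $|\xi|^2$ over the pauses is $O(kr)$. Consequently
$$\int_0^T\big(t'-\tfrac12T'\big)^2|\xi|^2dt=(1+o(1))\frac{8\lambda^4}{3\log T}\,\frac{T'^3}{12}+O(T^2).$$
Since $b^2=4\lambda^4$, the Cauchy–Schwarz inequality in (26) gives
$$\mathcal J\,\big(T'^3+o(T^3)\big)\ge(1-o(1))\,9\delta^2\log T .$$
This is the matching lower bound. It also shows that asymptotic equality requires $T'\sim T$.

**Theorem 3.** *Consider the inverted position with $0\le\sigma<2$. Suppose that $\Theta/2\pi$ is rational with reduced denominator $d$, and that $\delta=\mathrm{dist}(\theta,\frac{2\pi}d\mathbb Z)>0$. Then*
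$$V(T,\theta)\sim\frac{9\delta^2\log T}{T^3}.$$
*Any family of maneuvers with final phase $\theta$ and $\mathcal J\sim V$ has $(1+o(1))\lambda T/\log T$ loops.*

### 4.5 Other spins and angles

The remaining cases follow from (22).

**Exact multiples.** Suppose that $\delta_k=0$ for some $k\ge1$, and let $k_0$ be the least such index. The terms of (22) with $k<k_0$ are bounded away from zero. Those with $k>k_0$ are at least $T^{-1}e^{-2\lambda T/(k_0+2)}$. For large $T$, the minimum is therefore attained at $k_0$.

**Upper bounds without resonance.** Let $N=\lfloor\lambda T/(8\log T)\rfloor$. Restricting (22) to $N\le k<2N$ gives
$$W\le C\,\frac{\log T}{T^3}\min_{N\le k<2N}\delta_k^2+T^{-8}.\tag{27}$$
Suppose that $\Theta/2\pi$ is irrational. Let $d$ be the largest denominator of one of its continued fraction convergents with $d\le N$. That convergent has error less than $d^{-2}$. Hence any $d$ consecutive multiples of $\Theta$ come within $4\pi/d$ of every point of the circle, and the minimum in (27) is at most $(4\pi/d)^2\to0$.

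For almost every real number, successive denominators satisfy $\log d_{j+1}/\log d_j\to1$ [12]. For almost every $\sigma$, it follows that $d=N^{1-o(1)}$ and $W\le T^{-5+o(1)}$.

**Lower bound for typical angles.** Fix any $\sigma\in[0,2)$. By the Borel–Cantelli lemma, for almost every $\theta$ there is $c_\theta>0$ such that
$$\delta_k\ge\frac{c_\theta}{k\log^2(k+1)}\qquad\text{for all } k\ge1.$$
Then $\eta_k^2/k\ge c_\theta'k^{-5}\log^{-6}(k+1)$, so $W\ge T^{-5-o(1)}$.

Theorem 2 and Fubini's theorem now give the following.

**Corollary 4.** *Consider the inverted position with $0\le\sigma<2$ and $\theta\in(0,2\pi)$.*

1. *If $k_0$ is the least positive integer with $\theta\equiv k_0\Theta \pmod{2\pi}$, then for large $T$ the effort $V$ lies between two positive constant multiples of $e^{-2\lambda T/(k_0+1)}$.*
2. *If $\Theta/2\pi$ is irrational, then $V=o(T^{-3}\log T)$.*
3. *For almost every $\sigma$ and every $\theta$, $V\le T^{-5+o(1)}$. For almost every pair $(\sigma,\theta)$, $V=T^{-5+o(1)}$.*

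## 5 Examples

The results are specialized to the half turn, $\theta=\pi$. The first row of the table is the maneuver computed as case (ii) in [1]. The symbol $\asymp$ denotes equality up to constant factors.

| Position | Spin $\sigma$ | Phase of one loop $\Theta$ | Least effort as $T\to\infty$ |
|---|---|---|---|
| Hanging | $0$ | – | $\sim4\pi^3\,T^{-2}$ |
| Inverted | $0$ | $2\pi$ | $\sim9\pi^2\,T^{-3}\log T$ |
| Inverted | $1$ | $4\pi/3$ | $\sim\pi^2\,T^{-3}\log T$ |
| Inverted | $\sqrt2$ | $\pi$ | $\asymp e^{-T/\sqrt2}$ |
| Inverted | $2$ | – | $\sim27\pi^2\,T^{-3}$ |
| Inverted | $5/2$ | – | $\sim\frac98\pi^3\,T^{-2}$ |

The difference between the first two rows has a mechanical explanation. In both, the phase accumulates at a rate close to $L/2$, so a vertical momentum of order $1/T$ is needed. By (5), the torque changes $L$ only through the tilt $\nu$ of the axis. A hanging pendulum must be supplied with energy in order to tilt. An inverted pendulum already has that energy, and it passes through the horizontal twice in each loop. The logarithm is the time spent near the top between loops.

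## 6 Conclusions

The long-time effort for turning an axially symmetric 3D pendulum about its uncontrolled axis has been found for both vertical positions, every spin, and every fixed nonzero angle. The leading constant is exact in the stable and critical cases, and in the resonant unstable cases with $\delta>0$. In the other unstable cases, the effort is determined up to constant factors.

Below the critical spin, the instability of the inverted position reduces the effort. The rate of decay depends on the arithmetic of the angle $4\arccos(\sigma/2)$.

All statements concern the continuous time equations with the spin and the angle fixed. No claim is made about uniformity near the critical spin, or about the discrete problem of [1] when the step size is fixed and the number of steps tends to infinity.

## Appendix

The notation is that of Section 4. Near $n$, we use the horizontal projection $q\in\mathbb C$ of $\gamma$ as a coordinate, and we write $x=(q,\dot q)$. There $|x|^2$ is comparable to $|w|^2+y$.

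### Proof of Lemma A

**Shape of an excursion.** For $0<y\le y_0$, equation (14) gives
$$\frac{\dot y^2}{P_0}=1+\frac{2E-\sigma L}{by}+O\Big(r+\frac{r^2}{y^2}\Big).\tag{28}$$
Choose $K$ large, and then $r_0$ small, so that this ratio lies in $[\frac12,2]$ whenever $Kr\le y\le y_0$. The continuous function $\dot y$ does not vanish in this range. Each component of $\{y>Kr\}$ therefore begins with a monotone increase of $y$ from $Kr$ to $y_0$.

At $y=y_0$, the vector $w$ is determined by $\gamma$, by $\nu\cdot w=L+\sigma y_0$, and by $\dot y>0$. By (14), it is within $O(r)$ of its value on an outgoing homoclinic orbit with the same $G$. Since $\|\tau\|\le r$, Gronwall's inequality keeps $(G,w)$ within $O(r)$ of that homoclinic motion on any fixed time interval.

The homoclinic motion crosses $y=y_0$ exactly twice, transversally and a fixed time apart. Hence the maneuver returns to $y_0$, with $\dot y<0$, within $O(r)$ of the same time. Then $y$ decreases monotonically to $Kr$.

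Thus each excursion consists of one loop and two monotone arcs. Loops have length bounded below, so their number is finite. On a loop, the increment of $\psi$ modulo $2\pi$ and the integral of $|\xi|^2$ differ from their homoclinic values by $O(r)$, and $\int Z\,dt=O(r)$. This uses $\psi$ only at the ends of the loop, so the loop may pass through $-n$.

**Monotone arcs.** On these arcs,
$$dt=\big(1+O(r/y)\big)\frac{|dy|}{\sqrt{P_0}},\qquad \frac1{\sqrt{P_0}}=\frac1{2\lambda y}+O(1).$$
Each arc therefore lasts $(2\lambda)^{-1}\log(1/r)+O(1)$. Since $|w|^2=2(E+y)\le Cy$, the integral of $|w|^2+y$ is $O(1)$. By (13), the integral of $|\xi|^2$ differs by $O(r\log(1/r))$ from its value on a homoclinic tail $0<y\le y_0$. Together with (15), this proves (a).

For the phase, use $\dot\psi=(L+\sigma y)/(2-y)$, equation (28), and $2b+\sigma^2=4$:
$$\dot\psi-\frac{\sigma y}{2-y}\frac{|\dot y|}{\sqrt{P_0}}
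=\frac L2-\frac{\sigma(2E-\sigma L)}{4b}+O\Big(ry+\frac{r^2}y\Big)
=\frac Zb+O\Big(ry+\frac{r^2}y\Big).$$
The error integrates to $O\big(\int_{Kr}^{y_0}(r+r^2y^{-2})\,dy\big)=O(r)$. The subtracted term integrates to the phase of a homoclinic tail, up to $O(r)$. Adding the two arcs and the loop, we find that one excursion gains the phase
$$\Theta+\frac1b\int Z\,dt+O(r)\pmod{2\pi}.\tag{29}$$

**Pauses.** If $y\le Kr$, then $|w|^2\le Cr$ and $|\dot y|\le|w||\nu|\le Cr$. Integrating (17) over any time interval on which $y\le Kr$ gives
$$\int(|w|^2+y)\,dt\le Cr.\tag{30}$$
The quantities $|\xi|^2$, $|Z|$ and $|\dot\psi|$ are at most $C(|w|^2+y)$ there. This proves the integral bounds in (b). With (29), it also proves (c).

**First and last pauses.** The uncontrolled linearization of (2) is $\ddot q-i\sigma\dot q-q=0$. Its characteristic roots $i\cos\chi\pm\lambda$ are distinct. Measure $x$ in the norm given by a basis of eigenvectors. On a pause $|x|\le C\sqrt r$, so
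$$\Big|\frac d{dt}|x|\Big|\le(\lambda+C\sqrt r)|x|+C|\tau| .$$
On the first pause, $x(0)=0$ and $\|\tau\|\le r$ give $|x(t)|\le Cre^{(\lambda+C\sqrt r)t}$. If $k\ge1$, this pause ends with $|x|\ge c\sqrt r$. Its length is therefore at least $(2\lambda)^{-1}\log(1/r)-C$. The last pause is treated in the same way, backward in time. ∎

### Proof of Lemma B

Put $h_j=\frac jk\big(1-\frac jk\big)$ for $0\le j\le k$. Then
$$\sum_{j=1}^{k-1}h_j=\frac{k^2-1}{6k},\qquad \sum_{j=1}^k(h_j-h_{j-1})^2\le\frac1{3k},\qquad \sum_{j=1}^{k-1}\log\frac1{h_j}=2\log\frac{k^k}{k!}\le2k.\tag{31}$$
Choose a band $[y_1,y_2]\subset(0,b)$ whose interior contains $y_0$ and the support of $\beta$.

**Departure.** On a fixed outgoing homoclinic orbit, take the state with $y=(\varepsilon/k)^2$. Reach it from rest in unit time, along the cubic polynomial $q(t)$ with the required end values and derivatives. On this arc the effort, the phase, $E$ and $L$ are all $O(\varepsilon^2/k^2)$. The uncontrolled motion then reaches $y_1$ in time $\lambda^{-1}\log(k/\varepsilon)+O(1)$.

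**Crossing the band.** The motion makes $k$ trips through the band and back. During the $j$th trip, set $\tau=0$ outside the band. Inside it, choose $\tau\perp\gamma$ so that
$$(\dot E,\dot Z)=(w\cdot\tau,\ \xi\cdot\tau)=(h_j-h_{j-1})\,\beta(y)\,|\dot y|\,v.\tag{32}$$
By (6), the Gram determinant of $w$ and $\xi$ is $\dot y^2$. By (14), this is bounded below in the band while $|(E,Z)|\le\varepsilon$. Hence (32) defines a smooth feedback of size $O(\varepsilon|h_j-h_{j-1}|)$, and $y$ crosses the band monotonically.

Each crossing adds $\frac12(h_j-h_{j-1})v$ to $(E,Z)$. This vector therefore stays on the segment from $0$ to $v$. Beyond $y_2$, the motion is $O(\varepsilon)$-close to a homoclinic orbit and returns to the band in bounded time. The trip thus has bounded duration, contains one loop, and ends at $y_1$ with $\dot y<0$ and $(E,Z)=h_jv$.

**Between trips.** For $1\le j<k$, the motion after the $j$th trip is uncontrolled, and $|E|,|L|\le r_j=2h_j\varepsilon$. The estimates (28) and (30) apply with $r=r_j$. Since
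$$|w|^2+y\ge c\,|(E,Z)|\ge c\,r_j,$$
estimate (30) shows that the motion leaves $\{y\le Kr_j\}$ in bounded time. Adding the two monotone arcs, it returns to $y_1$ after a time
$$\lambda^{-1}\log\frac1{h_j\varepsilon}+O(1).\tag{33}$$

**Arrival.** After the $k$th trip, $E=L=0$, so the state lies on an incoming homoclinic orbit. Follow it until $y=(\varepsilon/k)^2$, and come to rest at $n$ along a cubic in unit time. The estimates are the same as for the departure.

**Duration and phase.** Equations (31) and (33) give the duration in (19). The size of the feedback and (31) give the bound on $\|\tau\|^2$.

The maneuver is $C\varepsilon$-small and has $k$ loops. Since $h\log(1/h)$ is bounded on $(0,1]$, (33) gives
$$\int Z\,dt=\frac{v_2}\lambda\log\frac1\varepsilon\,\sum_{j=1}^{k-1}h_j+O(k\varepsilon).$$
Lemma A(c) now gives (20). All switches occur after fixed time intervals or at transversal crossings of levels of $y$, so the final phase depends continuously on $v$.

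If $k=1$, the feedback vanishes. The maneuver then differs from a homoclinic orbit only in the two cubics and the two omitted tails. Each of these contributes $O(\varepsilon^2)$ to the phase.

**Effort when $v_1=0$.** In this case $E=0$ and $\tau\perp w$ during the trips. By (32),
$$|\tau|^2=\frac{\dot Z^2|w|^2}{\dot y^2}=2y\,\beta(y)^2(h_j-h_{j-1})^2\varepsilon^2 .$$
In the band, $dt=(1+O(\varepsilon))|dy|/\sqrt{P_0}$. The two crossings of the $j$th trip therefore contribute $(c_\beta+O(\varepsilon))(h_j-h_{j-1})^2\varepsilon^2$ to $\|\tau\|^2$. Summing with (31), and adding $O(\varepsilon^2/k^2)$ for the cubics, gives (21). ∎
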